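\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}

\def\x{{\bf x}}
\def\y{{\bf y}}
\def\n{{\bf n}}
\def\R{{\bf R}}
\def\E{{\bf E}}
\def\He{{\rm He}}
\def\tr{{\rm tr}\,}
\def\sgn{{\rm sgn}}
\def\diag{{\rm diag}\,}

\begin{document}

\title{Moments of vicious walkers from one integration by parts}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider $N$ Brownian particles on a line, which leave the origin
together and are conditioned not to meet during $(0,T]$. Katori and
Komatsuda expanded the even moments of their positions in M\"obius
graphs, evaluated the expansion in closed form, and expressed its
coefficients by Stirling numbers. Their evaluation rests on
quaternion determinants and skew orthogonal polynomials. We give a
short elementary proof of these formulae for every $N\geq1$ and
$0<t\leq T$. A moment is a finite sum of integrals of determinants of
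Hermite polynomials. One integration by parts shows that, in such an
integral, an index $n+1$ can be lowered to $n-1$ at the cost of a
factor $n$ whenever the index $n$ is absent. This rule evaluates every
term. No Pfaffian or correlation function is needed, and even and odd
$N$ are treated together.
\end{abstract}

\maketitle

\section{INTRODUCTION}

Random walkers conditioned not to meet, named {\it vicious walkers} by
Fisher \cite{Fis84}, repel each other like the eigenvalues of a random
matrix. Katori and Tanemura \cite{KT02} studied their continuum limit
when all $N$ walkers start at the origin and the condition is imposed
up to a finite time $T$. They identified the positions at time $t$
with the eigenvalues in the ensemble of Pandey and Mehta \cite{PM83},
which passes from the Gaussian unitary ensemble (GUE) to the Gaussian
orthogonal ensemble (GOE) as $t$ increases to $T$.

Katori and Komatsuda \cite{KK03} described this passage by the moments
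$$
M_{N,T}(t,k)=\Big\langle\sum_{j=1}^N x_j^{2k}\Big\rangle_t .
$$
To state their theorem, put
$$
\sigma^2=\frac{t(2T-t)}{2T},\qquad
\gamma=\frac{t}{2T-t},\qquad
Z_m(N)=N(N+2)\cdots(N+2m-2).
$$
Join the labeled sides of a $2k$-gon in pairs by ribbons, each of them
twisted or untwisted. The result is called a {\it M\"obius graph}, and
gluing the sides along the ribbons turns the polygon into a closed
surface. Let $\varepsilon_g(k)$ count the graphs without twists whose
surface has $g$ handles. For $m\geq1$, let
$\widetilde\varepsilon_{g,m}(k)$ count those with $m$ twisted ribbons
whose surface has $g$ cross-caps. Then, for integers $N,k\geq1$ and
$0<t\leq T$, there is the graphical expansion
\begin{equation}
M_{N,T}(t,k)=\sigma^{2k}N^{k+1}\left[
\sum_{g=0}^{[k/2]}\frac{\varepsilon_g(k)}{N^{2g}}
+\sum_{g=1}^{k}\sum_{m=1}^{k}
\frac{\widetilde\varepsilon_{g,m}(k)}{N^{g}}\,\gamma^m\right],
\label{eqn:graph}
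\end{equation}
and the closed formula
\begin{equation}
M_{N,T}(t,k)=\sigma^{2k}\frac{(2k)!}{2^k}\left[
\sum_{p=0}^{k}\frac{2^p}{(k-p)!\,p!}\binom{N}{p+1}
+\sum_{m=1}^{k}\gamma^mZ_m(N)\sum_{p=m}^{k}
\frac{2^p}{(k-p)!\,(p+m)!}\binom{N-1}{p-m}\right].
\label{eqn:closed}
\end{equation}
Moreover, for $1\leq g,m\leq k$,
\begin{equation}
\widetilde\varepsilon_{g,m}(k)=\frac{(2k)!}{2^k}
\sum_{p=\max(m,\,k-g+1)}^{k}\ \sum_{\ell=1}^{m}
\frac{(-1)^{m-\ell}\,2^{m+p-\ell}}{(k-p)!\,(p-m)!\,(p+m)!}\,
s(m,\ell)\,s(p-m+1,k-g-\ell+2).
\label{eqn:stirling}
\end{equation}
Here the Stirling numbers of the first kind are defined by
$x(x-1)\cdots(x-n+1)=\sum_\ell s(n,\ell)x^\ell$ for $n\geq1$, and they
vanish unless $1\leq\ell\leq n$.

The two ends of the transition have been studied many times. The first
sum in (\ref{eqn:closed}) is the formula of Harer and Zagier
\cite{HZ86}, of which further proofs are given in
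\cite{IZ90,Las01,Lew18,DM26}, among others. For the GOE, $\gamma=1$,
there are formulae and recurrences due to Goulden and Jackson
\cite{GJ97}, Ledoux \cite{Led09}, and Mezzadri and Simm \cite{MS11},
and a bijective treatment by Bernardi \cite{Ber12}. These GOE formulae
do not record the number of twists. For general $\gamma$, the only
earlier proof that we know is the one in \cite{KK03}. It starts from
the quaternion determinant for the dynamical correlation functions
\cite{NKT03}, with $N$ even. A sum of skew orthogonal polynomials is
converted into an infinite Hermite series for the density, and this is
integrated by means of the Christoffel-Darboux formula and the
integral of three Hermite polynomials.

In this paper we prove (\ref{eqn:graph})--(\ref{eqn:stirling}) without
computing the density. The Vandermonde determinant describes $N$
fermions in the oscillator levels $0,\dots,N-1$, and multiplication by
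$\sum_jx_j^{2k}$ moves at most one of them. The terms in which none
moves give the Harer-Zagier formula, as in the oscillator calculation
of Itzykson and Zuber \cite{IZ90}. One integration by parts disposes
of all other terms. It shows that only the highest fermion can move,
and that raising it by $2m$ levels has the weight $\gamma^mZ_m(N)$.

The proof of (\ref{eqn:closed}) uses only calculus and the basic
properties of Hermite polynomials. For the graphs we also quote three
textbook facts: the joint density of the GOE eigenvalues, the Wick
formula, and the Euler characteristics of closed surfaces. No result
of \cite{KK03,NKT03} is used, and from \cite{KT02} we take only the
probability density that defines the model.

Section II writes the average over the walkers as a Gaussian integral
and recovers the matrix model. Section III derives (\ref{eqn:graph})
by the usual Wick argument, as in \cite{KK03}. These steps follow
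known lines and are included to make the proof complete. The new
argument is in Sec.~IV, where (\ref{eqn:closed}) is deduced from
Sec.~II\,A alone and (\ref{eqn:stirling}) is read off. Section V
discusses related work, and the Appendix translates
(\ref{eqn:closed}) into the notation of \cite{KK03}.

\section{VICIOUS WALKS AND GAUSSIAN AVERAGES}

\subsection{Average over the walkers}

Let $\R^N_<=\{\x\in\R^N:x_1<\cdots<x_N\}$ and
$h(\x)=\prod_{j<\ell}(x_\ell-x_j)$. The average
$\langle\,\cdot\,\rangle_t$ is taken with the probability density on
$\R^N_<$ given by \cite{KT02}
\begin{equation}
\rho_{N,T}(t,\x)\propto e^{-|\x|^2/2t}\,h(\x)
\int_{\R^N_<}d\y\,\det_{1\leq j,\ell\leq N}
\left(\frac{e^{-(x_j-y_\ell)^2/2(T-t)}}{\sqrt{2\pi(T-t)}}\right).
\label{eqn:rho}
\end{equation}
The integral is the probability of no collision in the remaining time,
and is read as $1$ at $t=T$.

For a polynomial $F$ on $\R^N$ define
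$$
(PF)(\y)=\E\,F\big(\sqrt\gamma\,\y+\sqrt{1-\gamma}\,\boldsymbol\xi\big),
\qquad
J[F]=\int_{\R^N_<}F(\y)\,e^{-|\y|^2/4}\,d\y ,
$$
where $\boldsymbol\xi$ is a standard Gaussian vector. Then every
symmetric polynomial $f$ satisfies
\begin{equation}
\langle f(\x/\sigma)\rangle_t=\frac{J[P(hf)]}{J[Ph]}.
\label{eqn:average}
\end{equation}
For $t=T$ this is the definition, since $\gamma=1$ and $\sigma^2=T/2$.
Let $t<T$, and integrate $f(\x/\sigma)$ against (\ref{eqn:rho}). As
$hf$ is antisymmetric, we may keep only the diagonal term of the
determinant and let $\x$ run over all of $\R^N$. In the exponent,
$$
\frac{|\x|^2}{2t}+\frac{|\x-\y|^2}{2(T-t)}
=\frac{|\y|^2}{2T}+\frac{|\x-t\y/T|^2}{2\sigma^2(1-\gamma)} .
$$
Since $\sigma^2\gamma=t^2/2T$, the substitutions $\x\to\sigma\x$ and
$\y\to\sqrt{T/2}\,\y$ turn the integral into $J[P(hf)]$ times a
constant independent of $f$. The case $f=1$ fixes the constant and
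gives (\ref{eqn:average}).

\subsection{Matrix model}

Let $G$ and $A$ be independent $N\times N$ matrices, $G$ Hermitian
with density proportional to $e^{-\tr G^2/2}$, and $A$ real symmetric
with density proportional to $e^{-\tr A^2/4}$. The ordered eigenvalues
of $A$ have a density proportional to $h(\y)e^{-|\y|^2/4}$
\cite{Meh91}. Let $f$ be a polynomial function of a Hermitian matrix,
invariant under unitary conjugation, and write $f(\x)=f(\diag\x)$. We
show that
\begin{equation}
\langle f(\x/\sigma)\rangle_t=\E f(H),\qquad
H=\sqrt\gamma\,A+\sqrt{1-\gamma}\,G .
\label{eqn:matrix}
\end{equation}
The argument is the polynomial version of the classical heat equation
method \cite{HC57,Dys62,IZ80}.

Let $\Delta$ be the Laplacian on $\R^N$, and $L$ the Laplacian on
Hermitian matrices for the inner product $\tr XY$. Consider
$\diag\x$ with distinct entries. Each pair $j<\ell$ provides two
orthonormal off-diagonal directions. By the formula for the
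eigenvalues of a $2\times2$ matrix, a step $\epsilon$ in either
direction shifts $x_j$ by $\epsilon^2/[2(x_j-x_\ell)]+O(\epsilon^4)$
and $x_\ell$ by the opposite amount. Therefore
$$
(Lf)(\x)=\Delta f+2\sum_{j<\ell}
\frac{\partial_jf-\partial_\ell f}{x_j-x_\ell}
=\frac{\Delta(hf)}{h}.
$$
The last step uses $\Delta h=0$, which holds because $\Delta h$ is
antisymmetric and of lower degree than $h$. Since $Lf$ is again an
invariant polynomial, $\Delta^r(hf)=h\,L^rf$ for all $r$.

On polynomials in any Euclidean space, averaging over a Gaussian shift
of variance $\tau$ in each coordinate is the exponential of $\tau/2$
times the Laplacian, and the exponential series terminates. Taking
$\tau=1-\gamma$, we get
$$
P(hf)(\y)=h(\sqrt\gamma\,\y)\;
\E f\big(\sqrt\gamma\,\diag\y+\sqrt{1-\gamma}\,G\big).
$$
Insert this in (\ref{eqn:average}). As $h$ is homogeneous, $\y$ is
then distributed as the eigenvalues of $A$. The unitary invariance of
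$f$ and of the law of $G$ allows us to replace $\diag\y$ by $A$, and
(\ref{eqn:matrix}) follows.

\section{GRAPHICAL EXPANSION}

\subsection{Wick pairings}

The entries of $G$ and $A$ have the covariances
$\E\,G_{ab}G_{cd}=\delta_{ad}\delta_{bc}$ and
$\E\,A_{ab}A_{cd}=\delta_{ad}\delta_{bc}+\delta_{ac}\delta_{bd}$, so
\begin{equation}
\E\,H_{ab}H_{cd}=\delta_{ad}\delta_{bc}+\gamma\,\delta_{ac}\delta_{bd}.
\label{eqn:cov}
\end{equation}
By (\ref{eqn:matrix}),
$$
\sigma^{-2k}M_{N,T}(t,k)=\E\,\tr H^{2k}
=\sum_{j_1,\dots,j_{2k}}
\E\,H_{j_1j_2}H_{j_2j_3}\cdots H_{j_{2k}j_1}.
$$
Place the indices at the corners of a $2k$-gon, so that each factor is
a directed side. The Wick formula expresses the mean of a product of
centered jointly Gaussian variables as the sum, over all pairings, of
the products of covariances. For each pair of sides, the first term of
(\ref{eqn:cov}) glues them in opposite directions, which is an
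untwisted ribbon. The second term glues them in the same direction,
which is a twisted ribbon, and has weight $\gamma$. Each vertex of the
glued polygon carries one free index. Hence
\begin{equation}
M_{N,T}(t,k)=\sigma^{2k}\sum_\Gamma N^{V(\Gamma)}\gamma^{\varphi(\Gamma)},
\label{eqn:wick}
\end{equation}
where $\Gamma$ runs over the $2^k(2k-1)!!$ M\"obius graphs,
$V(\Gamma)\geq1$ is the number of vertices after gluing, and
$\varphi(\Gamma)$ is the number of twisted ribbons.

For example, let $k=2$. The two pairings of adjacent sides of the
square contribute $N(N+\gamma)^2$ each, and the pairing of opposite
sides contributes $N+2N\gamma+N^2\gamma^2$. Thus
\begin{equation}
\sigma^{-4}M_{N,T}(t,2)=2N^3+N+N(4N+2)\gamma+N(N+2)\gamma^2 .
\label{eqn:example}
\end{equation}

\subsection{Classification by genus}

The surface of $\Gamma$ has $k$ edges and one face, so its Euler
characteristic is $V(\Gamma)-k+1$. If no ribbon is twisted, the
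surface is orientable and this number is $2-2g$, with $g$ the number
of handles. Otherwise the surface contains a M\"obius band and the
number is $2-g$, with $g\geq1$ the number of cross-caps. So
$V(\Gamma)=k+1-2g$ in the first case and $V(\Gamma)=k+1-g$ in the
second. Grouping the terms of (\ref{eqn:wick}) accordingly proves
(\ref{eqn:graph}).

\section{CALCULATION BY INTEGRATION BY PARTS}

\subsection{Hermite determinants}

The monic Hermite polynomials are defined by
$e^{ux-u^2/2}=\sum_{n\geq0}\He_n(x)u^n/n!$. They are orthogonal for
the weight $e^{-x^2/2}$, and satisfy $\He_n'=n\He_{n-1}$ and
$x\He_n=\He_{n+1}+n\He_{n-1}$. Hence the functions
$\phi_n(y)=\He_n(y)e^{-y^2/4}$ are orthogonal on $\R$, and
\begin{equation}
2\phi_n'=n\,\phi_{n-1}-\phi_{n+1}.
\label{eqn:deriv}
\end{equation}
Here and below, a term with the factor $n=0$ is omitted.

For nonnegative integers $\n=(n_1,\dots,n_N)$ put
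$D_\n(\x)=\det_{j,\ell}(\He_{n_j}(x_\ell))$. In particular
$h=D_{(0,1,\dots,N-1)}$. Averaging $e^{ux-u^2/2}$ over
$x=\sqrt\gamma\,y+\sqrt{1-\gamma}\,\xi$ gives
$e^{\sqrt\gamma uy-\gamma u^2/2}$. So the average of $\He_n(x)$ is
$\gamma^{n/2}\He_n(y)$, and
\begin{equation}
PD_\n=\gamma^{(n_1+\cdots+n_N)/2}D_\n .
\label{eqn:eigen}
\end{equation}
In view of (\ref{eqn:average}), it remains to study the integrals
\begin{equation}
I(\n)=J[D_\n]=\int_{\R^N}S(\y)\,
\phi_{n_1}(y_1)\cdots\phi_{n_N}(y_N)\,d\y,\qquad
S(\y)=\prod_{j<\ell}\sgn(y_\ell-y_j).
\label{eqn:I}
\end{equation}
They are antisymmetric in $\n$, and so vanish when an index is
repeated. Also $I_0=I(0,1,\dots,N-1)=J[h]>0$.

\subsection{The lowering rule}

The key to the calculation is the following rule. {\it If $n\geq0$ is
different from each of $n_2,\dots,n_N$, then}
\begin{equation}
I(n+1,n_2,\dots,n_N)=n\,I(n-1,n_2,\dots,n_N).
\label{eqn:rule}
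\end{equation}
By antisymmetry, the same then holds in any position.

To prove it, fix distinct $y_2,\dots,y_N$. As a function of $y_1$, $S$
is a step function with jumps at these points. When $y_1$ is close to
$y_j$, the factors $\sgn(y_\ell-y_1)$ and $\sgn(y_\ell-y_j)$ cancel
for every $\ell\neq1,j$. Moving $y_j$ to the second position, we find
there
$$
S(\y)=(-1)^j\,\sgn(y_j-y_1)\,S_j ,
$$
where $S_j$ is the product of signs for the other $N-2$ variables.
Integration by parts gives
$$
\int_\R S(\y)\,\phi_n'(y_1)\,dy_1
=2\sum_{j=2}^N(-1)^j\phi_n(y_j)\,S_j .
$$
Multiply by $\phi_{n_2}(y_2)\cdots\phi_{n_N}(y_N)$ and integrate; all
integrals converge absolutely. Since $S_j$ does not involve $y_j$, the
$j$-th term contains the factor $\int\phi_n\phi_{n_j}\,dy_j=0$. The
left side therefore integrates to zero, which by (\ref{eqn:deriv}) is
(\ref{eqn:rule}).

\subsection{Closed formula}

By the three-term recurrence there is a finite expansion
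$x^{2k}\He_j=\sum_m a_m(j)\He_{j+2m}$, over the integers $m$ with
$|m|\leq k$ and $j+2m\geq0$. The product of
$h=D_{(0,\dots,N-1)}$ with $\sum_\ell x_\ell^{2k}$ is the sum of the
$N$ determinants in which one row $\He_j$ is replaced by
$x^{2k}\He_j$, as is seen in each term of the Leibniz expansion. Thus
(\ref{eqn:average}) and (\ref{eqn:eigen}) give
\begin{equation}
M_{N,T}(t,k)=\sigma^{2k}\sum_{j=0}^{N-1}\sum_m
a_m(j)\,\gamma^m\,\frac{I_{j,m}}{I_0},
\label{eqn:sum}
\end{equation}
where $I_{j,m}$ is $I(0,\dots,N-1)$ with the index $j$ replaced by
$j+2m$. Of course $I_{j,0}=I_0$. There are three other cases.

(i) If $m<0$, an index is repeated and $I_{j,m}=0$.

(ii) If $m>0$ and $j<N-1$, the index $j+1$ is present and $j$ is
absent. The rule lowers $j+1$ to $j-1$ with the factor $j$. Either
$j=0$, or the index $j-1$ now occurs twice. So $I_{j,m}=0$.

(iii) If $m>0$ and $j=N-1$, the rule lowers $N-1+2m$ to $N-1$ in $m$
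steps, with the factors $N+2m-2,\dots,N+2,N$. So
$I_{N-1,m}=Z_m(N)I_0$.

Consequently
\begin{equation}
M_{N,T}(t,k)=\sigma^{2k}\left[\sum_{j=0}^{N-1}a_0(j)
+\sum_{m=1}^k\gamma^mZ_m(N)\,a_m(N-1)\right].
\label{eqn:main}
\end{equation}

The numbers $a_m(j)$ are found from the generating function, which
gives
$$
e^{vx}\,e^{ux-u^2/2}
=e^{v^2/2}\,e^{uv}\sum_{n\geq0}\He_n(x)\frac{(u+v)^n}{n!}.
$$
The coefficient of $u^jv^{2k}\He_{j+2m}(x)$ on the left is
$a_m(j)/[j!\,(2k)!]$. On the right it arises from the terms
$v^{2(k-p)}$, $(uv)^{p-m}$ and $u^{j-p+m}v^{p+m}$ of the three
factors. For $m\geq0$ this yields
\begin{equation}
a_m(j)=\frac{(2k)!}{2^k}\sum_{p=m}^k
\frac{2^p}{(k-p)!\,(p+m)!}\binom{j}{p-m}.
\label{eqn:a}
\end{equation}
Substitute (\ref{eqn:a}) in (\ref{eqn:main}) and use
$\sum_{j=0}^{N-1}\binom jp=\binom N{p+1}$. This proves
(\ref{eqn:closed}).

As a check, for $k=2$ we have $a_0(j)=6j^2+6j+3$, $a_1(j)=4j+6$ and
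$a_2(j)=1$, and (\ref{eqn:main}) reproduces (\ref{eqn:example}).

\subsection{Coefficients of the expansion}

After division by $\sigma^{2k}$, the right sides of (\ref{eqn:graph})
and (\ref{eqn:closed}) are polynomials in $N$ and $\gamma$. They agree
for all positive integers $N$ and all $\gamma\in(0,1]$, so they have
the same coefficients. The definition of the Stirling numbers gives
$$
Z_m(N)=\sum_{\ell=1}^m(-2)^{m-\ell}s(m,\ell)N^\ell,\qquad
\binom{N-1}{p-m}=\frac1{(p-m)!}\sum_q s(p-m+1,q)N^{q-1}.
$$
In the product, $N^{k+1-g}$ arises from $q=k-g-\ell+2$. The product
has degree $p$, so only $p\geq k+1-g$ contributes. The coefficient of
$\gamma^mN^{k+1-g}$ is therefore (\ref{eqn:stirling}), and the proof
is complete. The terms free of $\gamma$ give in the same way
$$
\varepsilon_g(k)=\frac{(2k)!}{2^k}\sum_{p=0}^k
\frac{2^p\,s(p+1,k+1-2g)}{(k-p)!\,p!\,(p+1)!}.
$$

\section{CONCLUDING REMARKS}

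Formula (\ref{eqn:main}) explains the shape of the result of
\cite{KK03}. The graphs with $m\geq1$ twisted ribbons together
correspond to a single excited state, in which the highest fermion is
raised by $2m$ levels. Their total weight is the product of the decay
factor $\gamma^m$ of this state, its integral $Z_m(N)$ over the free
end points of the walkers, and the one-particle coefficient
$a_m(N-1)$.

The lowering rule has a close antecedent. For $N=2$ it is the relation
between differentiation and the skew product with kernel $\sgn(y-x)$,
from which Adler, Forrester, Nagao and van Moerbeke \cite{AFNM00}
obtain the classical skew orthogonal polynomials. One usually passes
from two variables to $N$ by de Bruijn's Pfaffian formula
\cite{dB55}, and (\ref{eqn:rule}) could also be derived that way. The
simplification here consists in integrating by parts in the $N$-fold
integral itself and applying the result directly to the moments. There
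is then no skew matrix to invert, and the parity of $N$ never enters.

The rule in fact evaluates every $I(\n)$ with $n_1<\cdots<n_N$. Lower
$n_1,n_2,\dots$ in turn. Once the first $j-1$ indices are
$0,\dots,j-2$, the index $n_j$ descends to $j-1$ or to $j$, and in the
latter case one more step gives zero. Thus, with $Z_0=1$,
$$
I(\n)=I_0\prod_{j=1}^N Z_{m_j}(j)
\quad\mbox{if } n_j=j-1+2m_j \mbox{ with all } m_j \mbox{ integers},
$$
and $I(\n)=0$ otherwise. The same products were found by Sommers and
Khoruzhenko \cite{SK09}, by evaluating a Pfaffian, as the averages of
Schur functions in the real Ginibre ensemble. They noted that only one
hook then contributes to the mean of a power sum, which is the
counterpart of cases (ii) and (iii). Since the $D_\n$ span the
antisymmetric polynomials, the last formula, with (\ref{eqn:average})
and (\ref{eqn:eigen}), reduces the average of any symmetric polynomial
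in the positions at one time to a finite sum.

\appendix
\section{COMPARISON OF NOTATION}

In \cite{KK03} our $\sigma^2$ is written $c^2/2$, and the two parts of
(\ref{eqn:closed}) are denoted by $M^0_{N,T}$ and $M^1_{N,T}$. Put
$p=k-j$ and $m=\ell+1$. With $z!=\Gamma(z+1)$, and $1/z!=0$ at
negative integers,
$$
Z_{\ell+1}(N)\binom{N-1}{k-j-\ell-1}
=\frac{2^\ell\,(N/2+\ell)!\,N!}
{(N/2)!\,(N+\ell-k+j)!\,(k-j-\ell-1)!}.
$$
The two parts then take the forms printed there,
\begin{align*}
M^0_{N,T}(t,k)&=\Big(\frac{c^2}2\Big)^k\frac{(2k)!}{2^kk!}
\sum_{j=0}^k\binom kj\binom N{k-j+1}2^{k-j},\\
M^1_{N,T}(t,k)&=\Big(\frac{c^2}2\Big)^k
\sum_{j=0}^{k-1}\sum_{\ell=0}^{k-j-1}
\frac{2^{\ell-j}\,(N/2+\ell)!\,N!\,(2k)!\;\gamma^{\ell+1}}
{(N/2)!\,(N+\ell-k+j)!\,(k-j-\ell-1)!\,(k-j+\ell+1)!\,j!}.
\end{align*}

\end{document}
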